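# Slow Target Networks Can Make Q-Learning Myopic: A Sharp Limit to the Bilevel Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The bilevel view of Q-learning asks that the averaging rate $\alpha$ of the target network be much smaller than the learning rate $\beta$ of the online network. We show that networks with a continuous symmetry impose a second, sharp condition: $\alpha\gg\beta^2$. Sampling noise rotates the online weights at speed of order $\beta^2$ without changing the function they represent, and averaging rotating weights shrinks them. We derive the resulting limit dynamics and fixed-point equation. For a two-layer linear network with weight decay, any finite MDP with two actions and at least three states, and almost all reward means and variances, we obtain three regimes. The Bellman solution attracts the iterates when $\beta^2\ll\alpha\ll\beta$. When $\alpha$ is a large multiple of $\beta^2$, they converge to the solution for a strictly smaller discount factor. When $\alpha\ll\beta^2$, the solution for discount zero becomes an attractor.

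## 1 Introduction

Deep Q-learning regresses an online network on Bellman backups computed from a second network, the target (Mnih et al., 2015). A common implementation takes the target weights to be a moving average of the online weights (Lillicrap et al., 2016).

Yang et al. (2019) explain this design through bilevel optimization. The lower level fits the online weights $\theta$ to the backup of the target weights $\omega$, producing a minimizer $\vartheta(\omega)$. The upper level moves $\omega$ toward that minimizer. If the upper level is slow enough, it should follow $\dot\omega=\vartheta(\omega)-\omega$. Their analysis assumes that lower-level minimizers have positive definite Hessians. It also assumes square-summable stepsizes, although their experiments use constant ones.

The Hessian assumption excludes many architectures. When two linear maps are composed, as in an embedding followed by a linear layer or in an attention head, the intermediate coordinates can be rotated freely. Then $\vartheta(\omega)$ is an entire orbit. This is harmless for regression, since all points of the orbit give the same function. The upper level, however, averages weights, and an average of equivalent weights need not be equivalent to them.

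We find that sampling noise drives $\theta$ around its orbit in a definite direction. This creates a third timescale, and the algorithm's answer depends on whether the target is faster or slower than it. In the two-action example of §5, from suitable initial weights and up to a bias proportional to the weight decay, the limits are as follows.

| Target rate | Limit of the online network |
|---|---|
| $\beta_t^2\ll\alpha_t\ll\beta_t$ | optimal value function for the intended discount $\gamma$ |
| $\alpha_t=\beta_t^2/\kappa$, $\kappa$ small | optimal value function for discount $\gamma/(1+\kappa^2\varpi^2)$ |
| $\alpha_t\ll\beta_t^2$ | immediate reward |

Here $\varpi\neq0$ is an angular velocity for which we give a formula. In every row, both value functions converge and the gradient of the regression loss tends to zero.

We make three contributions. First, we derive the slow dynamics when minimizers form a manifold, which covers symmetric and overparametrized networks. Second, for symmetric networks we show that the bilevel equation $\theta=\omega$ becomes $\theta=(I+\kappa\Omega)\omega$, with $\Omega$ skew-symmetric, and we prove convergence on both sides of the threshold. Third, we show that with Langevin noise any separation of timescales collapses the target, from every initial point and even for finite symmetry groups.

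**Related Work.** Averaged targets with linear features are analyzed by Lee & He (2019), Zhang et al. (2021) and Lee (2026). The last of these shows, under spectral conditions, that a sufficiently small averaging rate gives convergence to the projected Bellman solution. Fellows et al. (2023) treat nonlinear approximation with periodic copies under a local contraction condition. Settai et al. (2026) prove convergence of mean-field TD learning with Langevin noise and no averaging of weights. Piché et al. (2021) and Asadi et al. (2024) propose coupling the two networks in function space. Classical two-timescale theory requires an isolated fast equilibrium (Borkar, 1997), while Arbel & Mairal (2022) study bilevel problems with manifolds of critical points. To our knowledge, neither the threshold $\beta^2$ for the target rate nor the change of discount has been identified before.

Our expansion near a manifold of minimizers follows Katzenberger (1991) and Li et al. (2022). The latter also construct a fixed loss on which noise drives SGD around a circle. Motion along symmetry directions in supervised learning is studied by Pashakhanloo & Koulakov (2023) and Ziyin et al. (2024). Our formula for $\Omega$ uses the principle that a body with zero angular momentum can turn by changing shape (Guichardet, 1984). Theorem 4.4 is a dynamical counterpart of label switching in Bayesian mixtures (Stephens, 2000). What is new here is the feedback of these motions through the target network, and its effect on the equation that is solved.

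## 2 Notation and Background

We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$ and discount $\gamma\in(0,1)$. Write $z=(s,a)$ and $m=|\mathcal S||\mathcal A|$. The reward at $z$ is a bounded random variable with mean $r(z)$ and variance $\varsigma(z)$, independent of the next state $s'$. The Bellman operator is
$$(\mathcal Tq)(z)=r(z)+\gamma\,\mathbb E\big[\max_{a'}q(s',a')\mid z\big],$$
and $Q^*$ is its fixed point. We write $\mathcal T_{\gamma'}$ when the discount is $\gamma'$.

A network is a $C^\infty$ map $\theta\mapsto Q_\theta$ from $\mathbb R^d$ to $\mathbb R^m$. Given a sampling distribution $\rho$ with full support and a weight decay $\lambda\ge0$, the lower-level loss for labels $y\in\mathbb R^m$ is
$$\ell(\theta,y)=\tfrac12\sum_z\rho(z)\big(Q_\theta(z)-y(z)\big)^2+\tfrac\lambda2\|\theta\|^2 .$$
We put $H=\nabla^2_\theta\ell$ and $Y(\omega)=\mathcal TQ_\omega$. Gradients are with respect to $\theta$, and unmarked norms are Euclidean or Frobenius. A sequence converges to a set if its distance to the set tends to zero. The letter $K$ denotes constants that may change from line to line.

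## 3 Bilevel Q-Learning with Degenerate Minimizers

### 3.1 The algorithm

---

**Algorithm 1** Q-learning with an averaged target network.

For $t=0,1,2,\dots$:

1. Draw $z_t\sim\rho$, a reward $\hat r_t$ and a next state $s_t'$, independently of the past.
2. Set $\delta_t=Q_{\theta_t}(z_t)-\hat r_t-\gamma\max_aQ_{\omega_t}(s'_t,a)$ and $\xi_t=\delta_t\nabla Q_{\theta_t}(z_t)+\lambda\theta_t$.
3. Set $\theta_{t+1}=\theta_t-\beta_t\xi_t$ and $\omega_{t+1}=(1-\alpha_t)\omega_t+\alpha_t\theta_t$.

---

For $\lambda=0$ this is the algorithm of Yang et al. (2019). We omit their projection of $\omega_t$ onto a large ball, which is inactive while the iterates remain in that ball. Put $y_t=Y(\omega_t)$. The conditional mean of $\xi_t$ is $\nabla\ell(\theta_t,y_t)$. Its conditional law depends only on $\theta=\theta_t$ and $q=Q_{\omega_t}$, and we write $\xi=\xi(\theta,q)$ for a variable with this law.

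**Assumption 3.1.** The stepsizes are $\beta_t=(t+t_0)^{-b}$ and $\alpha_t=c\beta_t^p$, where $b,c>0$, $p>1$, $bp\le1$, $t_0\ge1$ and $\alpha_0\le1$.

This assumption is in force throughout. It gives $\alpha_t/\beta_t\to0$ and $\sum_t\alpha_t=\infty$. We do not require $\sum_t\beta_t^2<\infty$, which the ODE method does not need for bounded noise (Benaïm, 1999). The decisive quantity is
$$\kappa=\lim_{t\to\infty}\beta_t^2/\alpha_t ,$$
which equals $0$, $1/c$ or $\infty$ according as $p<2$, $p=2$ or $p>2$. Square-summable schedules have $\kappa=0$. The familiar pair $\beta_t\sim t^{-1/2}$, $\alpha_t\sim c/t$ is exactly critical.

*With high probability* means with probability tending to one as $t_0\to\infty$, everything else being fixed.

**Definition 3.2.** A pair $(\theta,y)$ with $\nabla\ell(\theta,y)=0$ is *regular* if, for some $j\ge0$, the following holds near it. The set $\{\nabla\ell=0\}$ is a smooth manifold of dimension $m+j$. On this manifold, $H$ is positive semidefinite with $j$-dimensional kernel, and every $\nabla Q_\theta(z)$ is orthogonal to that kernel. Let $\mathcal M$ be the set of regular pairs.

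The case $j=0$ is that of a positive definite Hessian. Interpolation is also covered: if $\lambda=0$, $Q_\theta=y$ and the Jacobian of the network has rank $m$, the pair is regular with $j=d-m$.

Let $\Phi(\theta,y)$ be the limit of the gradient flow of $\ell(\cdot,y)$ started at $\theta$. It is smooth near $\mathcal M$ (Theorem B.1). There we define the noise-induced drift
$$v(\theta,q)=\tfrac12\,\mathbb E\,\partial_\theta^2\Phi(\theta,\mathcal Tq)[\xi,\xi].$$

### 3.2 Symmetry and angular velocity

A *symmetry group* is a closed subgroup $G\subset O(d)$ with $Q_{R\theta}=Q_\theta$ for all $R\in G$. Its Lie algebra $\mathfrak g$ consists of skew-symmetric matrices. Let $\mathbb F$ be the subspace of weights fixed by every element of $G$.

**Definition 3.3.** A critical point $\theta$ of $\ell(\cdot,y)$ is a *$G$-nondegenerate minimizer* if only the identity of $G$ fixes $\theta$, $H\succeq0$, and $\ker H=\mathfrak g\theta$.

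Thus the Hessian is positive definite except in the directions where symmetry forbids it.

**Proposition 3.4.** Let $\theta$ be a $G$-nondegenerate minimizer for $y=\mathcal Tq$. Then $(\theta,y)$ is regular, and for nearby labels the critical points near $G\theta$ form one smoothly varying orbit. Moreover $v(\theta,q)=\Omega\theta$, where $\Omega=\Omega(\theta,q)\in\mathfrak g$ is determined by
$$\langle X\theta,\Omega\theta\rangle=\int_0^\infty\mathbb E\big\langle Xe^{-uH}\xi,\;He^{-uH}\xi\big\rangle\,du\qquad\text{for all }X\in\mathfrak g. \tag{3.1}$$

The right side vanishes if $\mathbb E\,\xi\xi^\top$ commutes with $H$, as in unregularized interpolation with labels of constant variance. The variance of a Bellman backup, however, typically depends on the state and action.

## 4 Main Results

Let $h_t=\alpha_t+\beta_t^2$. Let $Z$ be the piecewise linear curve that passes through $(\theta_t,\omega_t)$ at time $\sum_{i<t}h_i$. The first result requires no symmetry.

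**Theorem 4.1 (Slow dynamics).** Almost surely, the following holds on the event that $\theta_t$ is bounded and all limit points of $(\theta_t,y_t)$ are regular. Every sequence of shifts $Z(\tau_n+\cdot)$ with $\tau_n\to\infty$ has a subsequence converging locally uniformly on $\mathbb R$. Every limit is a Lipschitz curve $(\theta,\omega)$ that, with $y=Y(\omega)$, satisfies $(\theta,y)\in\mathcal M$ and, almost everywhere,
$$\dot\omega=\frac{\theta-\omega}{1+\kappa},\qquad \dot\theta=\partial_y\Phi(\theta,y)\,\dot y+\frac{\kappa}{1+\kappa}\,v(\theta,Q_\omega). \tag{4.1}$$
For $\kappa=\infty$, the factors $1/(1+\kappa)$ and $\kappa/(1+\kappa)$ are read as $0$ and $1$.

The first term of $\dot\theta$ is the lower level following its labels. The second is absent from the bilevel picture, and it changes the possible limits.

**Theorem 4.2 (The equation that is solved).** Almost surely, the following implication holds. Suppose that $Q_{\omega_t}\to q$ and that $\theta_t$ converges to an orbit $G\theta^*$ of $G$-nondegenerate minimizers for $\mathcal Tq$. Both limits may be random. Put $\Omega=\Omega(\theta^*,q)$.

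(i) If $\kappa<\infty$, then $(\theta_t,\omega_t)$ converges to $\{(R\theta^*,R\omega^*):R\in G\}$, where
$$\theta^*=(I+\kappa\Omega)\,\omega^*. \tag{4.2}$$

(ii) If $\kappa=\infty$, then $\omega_t$ converges to the convex hull of $G\,\Pi\theta^*$, where $\Pi$ is the orthogonal projection onto $\ker\Omega$.

In particular, if $\kappa>0$ and $\Omega\ne0$, then $\limsup_t\|\omega_t\|<\|\theta^*\|$.

So for $p\ge2$ the algorithm cannot converge to a bilevel solution with $\Omega\neq0$, however stable that solution is under fitted Q-iteration. We next give conditions under which it does converge.

Near a $G$-nondegenerate minimizer, let $\mathsf S(y)$ be the function represented by the orbit of minimizers for labels $y$. Then $\mathsf S\circ\mathcal T$ is the fitted Q-iteration map. Call $\theta^\circ$ a *stable solution* if:

- it is a $G$-nondegenerate minimizer for $Y(\theta^\circ)$;
- $Q_{\theta^\circ}$ has a unique greedy action in each state;
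- every eigenvalue of $D(\mathsf S\circ\mathcal T)$ at $Q_{\theta^\circ}$ has real part less than one.

**Theorem 4.3 (Convergence on both sides).**

(i) Let $\theta^\circ$ be a stable solution. There are $\kappa_0>0$, a neighborhood $\mathcal U$ of $(\theta^\circ,\theta^\circ)$, and a continuous family $(\theta^\kappa,\omega^\kappa)$, $0\le\kappa<\kappa_0$, starting at $(\theta^\circ,\theta^\circ)$, with the following properties. The point $\theta^\kappa$ is a $G$-nondegenerate minimizer for $Y(\omega^\kappa)$, and the pair solves (4.2) with $\Omega=\Omega(\theta^\kappa,Q_{\omega^\kappa})$. If $\kappa<\kappa_0$ and $(\theta_0,\omega_0)\in\mathcal U$, then with high probability $(\theta_t,\omega_t)$ converges to the orbit of $(\theta^\kappa,\omega^\kappa)$.

(ii) Let $p>2$, and let $\mathcal C\subset\mathbb R^d$ be compact and convex. Suppose that each $\omega\in\mathcal C$ has an orbit $\mathcal O(\omega)$ of $G$-nondegenerate minimizers for $Y(\omega)$, varying continuously with $\omega$. Suppose that $\ker\Omega(\theta,Q_\omega)=\mathbb F$ on this orbit, and that its projection onto $\mathbb F$ lies in $\operatorname{int}\mathcal C$. Let $\omega_0\in\operatorname{int}\mathcal C$, and let the gradient flow of $\ell(\cdot,y_0)$ from $\theta_0$ converge to $\mathcal O(\omega_0)$. Then with high probability $\omega_t$ stays in $\mathcal C$, and
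$$\operatorname{dist}(\omega_t,\mathbb F)\to0,\qquad\operatorname{dist}(\theta_t,\mathcal O(\omega_t))\to0 .$$

To interpret (ii), let $G$ rotate the coordinates between two bias-free linear layers at the end of a network. Both layers vanish on $\mathbb F$. The target function then tends to zero, and the labels tend to $r$.

With injected noise, the same collapse occurs globally and needs no condition on the minimizers.

**Theorem 4.4 (Langevin updates).** Let $\lambda>0$, and let $Q_\theta$ and $\nabla Q_\theta$ be bounded. Add $\sigma\sqrt{\beta_t}\,\zeta_t$ to the update of $\theta_t$, where $\sigma>0$ and the $\zeta_t$ are independent standard Gaussian vectors. For every symmetry group $G$, every $p>1$ and every initial point, $\operatorname{dist}(\omega_t,\mathbb F)\to0$ almost surely.

For example, $Q_\theta(z)=\sum_i\tanh(c_i)\tanh\langle w_i,\phi(z)\rangle$ is invariant under $\theta\mapsto-\theta$. Hence $y_t\to r$ on every finite MDP, at every width and every positive temperature. This includes square-summable stepsizes.

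## 5 Two Solvable Networks

We now verify the hypotheses above, including $\Omega\ne0$, for two families.

**A two-layer linear network.** Let $k=|\mathcal A|\ge2$ and $|\mathcal S|>k$, and let $\rho$ be uniform. Embed each state as $w_s\in\mathbb R^k$ and give each action an output vector $u_a\in\mathbb R^k$:
$$Q_\theta(s,a)=\langle w_s,u_a\rangle,\qquad\text{that is,}\qquad Q_\theta=W^\top U,\quad\theta=(W,U).$$
This network represents every function on $\mathcal S\times\mathcal A$. The group $O(k)$ acts by left multiplication, so $\Omega$ can be viewed as a $k\times k$ matrix.

Let $\lambda>0$ and $\mu=m\lambda$. When all singular values of $y$ exceed $\mu$, the fitted function is $\mathsf S(y)=y-\mu\,y(y^\top y)^{-1/2}$, and $\|\mathsf S(y)-y\|_\infty\le\mu$. Any solution of
$$Q=\mathsf S(\mathcal T_{\gamma'}Q) \tag{5.1}$$
is therefore within $\mu/(1-\gamma')$, in sup norm, of the optimal value function for discount $\gamma'$.

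**Theorem 5.1.** Fix any transition kernel and any $\gamma\in(0,1)$. For almost every $r$ there is $\lambda_0(r)>0$ such that, for $0<\lambda<\lambda_0(r)$, a stable solution $\theta^\circ$ exists and $Q^\circ=Q_{\theta^\circ}$ solves (5.1) with $\gamma'=\gamma$. For each $\lambda>0$ and almost every $(r,\varsigma)$ with $\lambda<\lambda_0(r)$, the following hold.

(i) If $p<2$ and both networks start near $\theta^\circ$, then with high probability $Q_{\theta_t}$ and $Q_{\omega_t}$ converge to $Q^\circ$.

(ii) If $p\ge2$, the event that both converge to $Q^\circ$ has probability zero, from every initial point.

(iii) Let $p=2$, $k=2$, and let $c$ be large enough. If both networks start near $\theta^\circ$, then with high probability $Q_{\theta_t}$ converges to a solution of (5.1) with
$$\gamma'=\frac{\gamma}{1+\kappa^2\varpi^2}<\gamma,$$
where $\pm i\varpi$ are the eigenvalues of $\Omega$ at the limit.

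(iv) Let $p>2$ and let $k$ be even. For every $\omega_0$ with $\|Q_{\omega_0}\|$ small enough and almost every $\theta_0$, with high probability $\omega_t\to0$ and $Q_{\theta_t}\to\mathsf S(r)$, the solution of (5.1) with $\gamma'=0$.

In (iv), the learned policy maximizes the immediate reward at every state where the best immediate reward leads by more than $2\mu$, whatever the transitions are.

**A quadratic network.** Weight decay is not the cause of the effect. Take one state and three actions $a\in\{0,1,2\}$, sampled uniformly. Let the mean rewards be distinct numbers in $[1,2]$, and let action $0$ be the only one with positive reward variance. Use two hidden units with quadratic activation:
$$Q_\theta(a)=\|\theta\phi_a\|^2,\qquad\theta\in\mathbb R^{2\times2},\qquad\phi_a=\big(\cos\tfrac{\pi a}3,\ \sin\tfrac{\pi a}3\big)^\top .$$

**Proposition 5.2.** Let $\lambda=0$, and start at an exact solution: $\theta_0=\omega_0$ and $Q_{\theta_0}=Q^*$. With high probability, $Q_{\theta_t}$ converges to the exact optimal value function for discount $\gamma'$, where

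- $\gamma'=\gamma$ if $p<2$;
- $\gamma'=\gamma/(1+\kappa^2\varpi^2)<\gamma$ if $p=2$ and $c$ is large enough;
- $\gamma'=0$ if $p>2$.

## 6 Conclusion

For symmetric networks with nonzero angular velocity, the bilevel description of an averaged target holds near stable solutions when $\beta^2\ll\alpha\ll\beta$, and fails when $\alpha=O(\beta^2)$. The failure can take the form of convergence to the solution of a different control problem. It is specific to averaging weights: under periodic copying, the relative orientation of the two networks never affects their values.

The results have limits. Without injected noise, the failure requires $\sum_t\beta_t^2=\infty$, and our convergence statements restrict the initial weights. We verify $\Omega\neq0$ only for the networks of §5, and we do not estimate its size in large architectures. We also leave open what happens at still slower target rates when $\Omega$ vanishes or has a kernel larger than $\mathbb F$.

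## A Proofs of the Main Results

### A.1 Proof of Proposition 3.4

We first record three facts about $\Phi$, which do not use symmetry. Since $\Phi$ is constant along gradient trajectories,
$$\partial_\theta\Phi\,\nabla\ell=0 . \tag{A.1}$$
Differentiating gives $\partial_\theta\Phi\,H=0$ on $\mathcal M$. The derivative of $\nabla\ell$ in $(\theta,y)$ has rank at least $d-j=\operatorname{codim}\mathcal M$, so its kernel is the tangent space of $\mathcal M$. That space contains $\ker H\times\{0\}$, and $\Phi=\theta$ on $\mathcal M$. Hence, on $\mathcal M$, $\partial_\theta\Phi$ is the orthogonal projection onto $\ker H$.

Put $x=\theta-\Phi(\theta,y)$. Near a compact subset of $\mathcal M$, the same rank statement shows that $\|\nabla\ell\|$ is comparable to the distance to $\mathcal M$. So is $\|x\|$, because $x$ is smooth, vanishes on $\mathcal M$, and $(\theta-x,y)\in\mathcal M$. Also $\nabla\ell=H(\Phi,y)x+O(\|x\|^2)$. On a small enough neighborhood, therefore, there is $c_0>0$ with
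$$K^{-1}\|x\|\le\|\nabla\ell\|\le K\|x\|,\qquad\langle\nabla\ell,H\nabla\ell\rangle\ge c_0\|\nabla\ell\|^2 . \tag{A.2}$$

On $\mathcal M$, each $\nabla Q_\theta(z)$ is orthogonal to $\ker H$. So is $\lambda\theta$, which by stationarity is a linear combination of these vectors. Thus every realization of $\xi$ is orthogonal to $\ker H$ on $\mathcal M$. Nearby, for bounded $q$, this gives
$$\|\partial_\theta\Phi\,\xi\|\le K\|x\| . \tag{A.3}$$

Now let $\theta$ be $G$-nondegenerate. Points near $\theta$ have smooth coordinates $e^X(\theta+n)$, with $X\in\mathfrak g$ and $n\perp\mathfrak g\theta$. The loss does not depend on $X$ and has a positive definite Hessian in $n$. The implicit function theorem gives one smoothly varying orbit of critical points, with $\ker H$ equal to its tangent space. Invariance makes each $\nabla Q_\theta(z)$ orthogonal to that space. This proves regularity.

For $n\perp\ker H$ we have
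$$\Phi(\theta+\varepsilon n,y)=\theta+\tfrac12\varepsilon^2\partial_\theta^2\Phi[n,n]+o(\varepsilon^2).$$
The left side lies in $G\theta$, so $\partial^2_\theta\Phi[n,n]\in\mathfrak g\theta$. Hence $v=\Omega\theta$ for a unique $\Omega\in\mathfrak g$.

Let $\psi(u)$ be the gradient trajectory from $\theta+\varepsilon n$. Invariance of $\ell$ gives $\langle X\psi,\dot\psi\rangle=0$ for $X\in\mathfrak g$. Since also $\langle X\theta,n\rangle=0$,
$$\langle X\theta,\Phi(\theta+\varepsilon n,y)-\theta\rangle=-\int_0^\infty\langle X(\psi-\theta),\dot\psi\rangle\,du .$$
As $\varepsilon\to0$, we have $(\psi-\theta)/\varepsilon\to e^{-uH}n$ and $\dot\psi/\varepsilon\to-He^{-uH}n$. By (A.2), $\|\dot\psi\|\le K\varepsilon e^{-c_0u}$ and $\|\psi-\theta\|\le K\varepsilon$. Divide by $\varepsilon^2$ and apply dominated convergence. Setting $n=\xi$ and taking expectations gives (3.1). ∎

### A.2 Proof of Theorem 4.1

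Write $\bar\theta_t=\Phi(\theta_t,y_t)$ and $x_t=\theta_t-\bar\theta_t$. The *window* of length $T$ starting at $n$ consists of the indices $t\ge n$ with $\sum_{i=n}^{t-1}h_i\le T$.

**Lemma A.1.** Let $\mathcal K\subset\mathcal M$ be compact. There are a compact neighborhood $\mathcal N$ of $\mathcal K$ and constants $K_0,\nu>0$ with the following property. Fix $B,T>0$. If $\beta_n$ is small enough, then with conditional probability at least $1-\exp(-\beta_n^{-\nu})$,
$$\|x_t\|\le K_0\|x_n\|\,e^{-c_0\sum_{i=n}^{t-1}\beta_i}+\beta_n^\nu, \tag{A.4}$$
$$\Big\|\bar\theta_t-\bar\theta_n-\sum_{i=n}^{t-1}\big[\beta_i^2v(\theta_i,Q_{\omega_i})+\partial_y\Phi(\theta_i,y_i)(y_{i+1}-y_i)\big]\Big\|\le\beta_n^\nu \tag{A.5}$$
hold for every $t>n$ in the window such that $(\theta_i,y_i)\in\mathcal N$ and $\|\omega_i\|\le B$ for $n\le i<t$.

*Proof.* Choose $\mathcal N$ so that (A.1)–(A.3) hold on a slightly larger neighborhood. Set all increments below to zero once the iterates leave the stated region. Inside it, $\xi_i$ is bounded. Also $\|y_{i+1}-y_i\|\le K\alpha_i$, because $Y$ is locally Lipschitz.

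**Step 1. Faster timescale.** Let $e_i=\|\nabla\ell(\theta_i,y_i)\|^2$. Taylor's formula and (A.2) give
$$e_{i+1}\le(1-2c_0\beta_i)e_i+\beta_i\chi_i+K(\beta_i^2+\alpha_i),$$
where $\chi_i$ is a bounded martingale difference. Unroll this from $n$ to $t$. The weights $\beta_i\prod_{i<l<t}(1-2c_0\beta_l)$ have sum at most $K$ and sum of squares at most $K\beta_n$. By Azuma's inequality, the weighted sum of the $\chi_i$ exceeds $\beta_n^{1/4}$ with probability at most $\exp(-\beta_n^{-1/2}/K)$.

Since $h_i\ge c/(i+t_0)$, the window has $O(\beta_n^{-1/b})$ indices, and we take a union bound over them. Outside the exceptional event, with $\nu_0=\min\{1/4,p-1\}$,
$$e_t\le e_n\,e^{-2c_0\sum_{i=n}^{t-1}\beta_i}+K\beta_n^{\nu_0}. \tag{A.6}$$

**Step 2. Slower timescales.** Taylor's formula at $(\theta_i,y_i)$ gives
$$\bar\theta_{i+1}-\bar\theta_i=-\beta_i\,\partial_\theta\Phi\,\xi_i+\tfrac12\beta_i^2\,\partial_\theta^2\Phi[\xi_i,\xi_i]+\partial_y\Phi\,(y_{i+1}-y_i)+O(\beta_ih_i).$$
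The remainders sum to $O(\beta_n)$. The second term is $\beta_i^2v$ plus a martingale difference of size $O(\beta_i^2)$. By (A.1), the first term is a martingale difference. By (A.2) and (A.3), its size is at most $K\beta_i\sqrt{e_i}$.

Stop both martingales when (A.6) first fails. Their increments then have deterministic bounds whose squares sum to $O(\beta_n^{\nu_0})$, because $\sum\beta_i^2\le T$. By the maximal Azuma inequality, their partial sums stay below $\beta_n^{\nu_0/4}$ except with probability $K\exp(-\beta_n^{-\nu_0/2}/K)$. The lemma follows with $\nu=\nu_0/5$. ∎

**Passing to the limit.** Consider a sequence of windows with $\beta_n\to0$ on which (A.4) and (A.5) hold, each stopped on leaving the stated region. The summands in (A.5) and the increments of $\omega_i$ are $O(h_i)$. By the Arzelà–Ascoli theorem, a subsequence of the interpolations of $(\bar\theta_i,\omega_i)$ converges uniformly to a Lipschitz curve.

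Since $h_i/\beta_i\to0$, (A.4) shows that $x_i\to0$ uniformly outside any initial time interval. The bounded slopes $(y_{i+1}-y_i)/h_i$ converge weak-$*$ to $\dot y$. We may therefore pass to the limit in (A.5) and in the recursion for $\omega_i$. The limit solves (4.1).

To prove the theorem, exhaust $\mathcal M$ by countably many compact sets and take integer values of $B$ and $T$. We have $\sum_n\exp(-\beta_n^{-\nu})<\infty$. By the Borel–Cantelli lemma, almost surely, for each such choice the estimates hold for all large $n$. On the event in the theorem, $\omega_t$ is bounded, $(\theta_t,y_t)$ eventually remains in one of the sets $\mathcal N$, and $x_t\to0$. The limiting argument and a diagonal extraction finish the proof. ∎

### A.3 Proof of Theorem 4.2

Take a limit curve from Theorem 4.1. Along it, $Q_\omega=q$, $y$ is constant, and $\theta(0)=R\theta^*$ for some $R\in G$. By symmetry, $v(R'\theta^*,q)=R'\Omega\theta^*$ for every $R'\in G$. Uniqueness for the second equation of (4.1) gives
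$$\theta(\tau)=R\exp\!\Big(\frac{\kappa\tau}{1+\kappa}\,\Omega\Big)\theta^* .$$
If $\kappa<\infty$, the first equation has exactly one solution bounded on $\mathbb R$, and
$$\omega(0)=\int_0^\infty e^{-u}Re^{-\kappa u\Omega}\theta^*\,du=R(I+\kappa\Omega)^{-1}\theta^* .$$
Every limit point of $(\theta_t,\omega_t)$ is the value at zero of such a curve. This proves (i).

Let $\kappa=\infty$, so that $b<1/2$. Divide time into consecutive windows $[n,n']$ of length $T$. On each one,
$$\omega_{n'}=(1-a_n)\omega_n+a_n\hat\theta_n,\qquad a_n=1-\prod_{i=n}^{n'-1}(1-\alpha_i), \tag{A.7}$$
where $\hat\theta_n$ is a weighted mean of the $\theta_i$. We have $a_n\to0$, and the sum of the $a_n$ over windows diverges. Also $n'-n=o(n+t_0)$, so the weights are asymptotically proportional to $h_i$. Writing $\Omega^+$ for the pseudoinverse,
$$\Big\|\frac1T\int_0^Te^{\tau\Omega}\,d\tau-\Pi\Big\|_{\rm op}\le\frac{2\|\Omega^+\|_{\rm op}}T . \tag{A.8}$$
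Thus $\hat\theta_n$ is within $K/T+o(1)$ of $G\,\Pi\theta^*$. Distance to a convex set is a convex function. By (A.7), the upper limit of the distance from $\omega_t$ to the convex hull is at most $K/T$. Let $T\to\infty$ to obtain (ii).

Finally, $\Omega\ne0$ implies $\Omega\theta^*\ne0$, since only the identity fixes $\theta^*$. In case (ii) this gives $\|\Pi\theta^*\|<\|\theta^*\|$. In case (i) it gives $\Omega\omega^*\neq0$, and $\|\theta^*\|^2=\|\omega^*\|^2+\kappa^2\|\Omega\omega^*\|^2$. ∎

### A.4 Proof of Theorem 4.3

As $t_0\to\infty$, we have $\sum_n\exp(-\beta_n^{-\nu})\to0$. For fixed $\mathcal K,B,T$, we may therefore work on the event that Lemma A.1 holds for every $n$.

**Part (i).** Put $y^\circ=Y(\theta^\circ)$ and $\vartheta(y)=\Phi(\theta^\circ,y)$. Near the orbit of $(\theta^\circ,\theta^\circ)$, a pair with $(\theta,Y(\omega))\in\mathcal M$ has a unique representation
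$$\theta=R\,\vartheta(Y(w)),\qquad\omega=Rw,\qquad R\in G,$$
with $w$ near $\theta^\circ$. Greedy actions are unique there, so $Y$ and $\Omega$ are smooth.

Rescale time by $1+\kappa$. The second equation of (4.1) becomes $R^{-1}\dot R=A(y)\dot y+\kappa\Omega$. Here $A(y):\mathbb R^m\to\mathfrak g$ is defined by
$$(A(y)u)\,\vartheta(y)=\big[\partial_y\Phi(\vartheta(y),y)-D\vartheta(y)\big]u .$$
The right side belongs to $\ker H$, since both terms solve the differentiated stationarity equation. The coordinate $w$ then obeys the smooth autonomous equation
$$\dot w=\vartheta(y)-w-\big(A(y)\dot y+\kappa\Omega\big)w, \tag{A.9}$$
where $y=Y(w)$, $\dot y=DY(w)(\vartheta(y)-w)$ and $\Omega=\Omega(\vartheta(y),Q_w)$.

For $\kappa=0$, the point $\theta^\circ$ is an equilibrium. Both $A(y)$ and $\dot y$ vanish there, so the Jacobian is $D(\vartheta\circ\mathcal T\circ Q)-I$. The nonzero eigenvalues of $D(\vartheta\circ\mathcal T\circ Q)$ are those of $D(Q\circ\vartheta\circ\mathcal T)=D(\mathsf S\circ\mathcal T)$. Hence the Jacobian is Hurwitz.

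For small $\kappa$, the implicit function theorem gives an equilibrium $\omega^\kappa$. At it $\dot y=0$, so (4.2) holds with $\theta^\kappa=\vartheta(Y(\omega^\kappa))$. A quadratic Lyapunov function gives a norm $|\cdot|$, a radius $\eta>0$ and a factor $\varrho<1$, all uniform for small $\kappa$. Within the ball $|w-\omega^\kappa|\le2\eta$, the distance to $\omega^\kappa$ is nonincreasing and contracts by $\varrho$ over one unit of the time in (4.1).

Take $T=1$, and let $\mathcal K$ be the compact subset of $\mathcal M$ corresponding to this ball. Let $w_t$ be the coordinate of $(\bar\theta_t,\omega_t)$. Choose $\eta'>0$ so that $\mathcal N$ contains the $2K_0\eta'$-neighborhood of $\mathcal K$.

We claim the following for every $\varepsilon>0$ and all small enough $\beta_n$. If $|w_n-\omega^\kappa|\le\eta$ and $\|x_n\|\le\eta'$, then the iterates stay in $\mathcal N$ throughout the window $[n,n']$, the distance $|w_t-\omega^\kappa|$ never exceeds its initial value by more than $\varepsilon$, and
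$$|w_{n'}-\omega^\kappa|\le\varrho\,|w_n-\omega^\kappa|+\varepsilon,\qquad\|x_{n'}\|\le\varepsilon .$$
Otherwise there is a sequence of counterexamples with $\beta_n\to0$. By §A.2, the stopped curves have a subsequential limit solving (A.9), which stays in the ball of radius $\eta$. Together with (A.4), this excludes an exit and gives the claimed bounds, a contradiction.

For large $t_0$, the claim applies inductively to all consecutive windows. Since $\varepsilon$ can be taken arbitrarily small as $n\to\infty$, we obtain $w_t\to\omega^\kappa$ and $x_t\to0$.

**Part (ii).** The set $\mathcal K=\{(\theta,Y(\omega)):\omega\in\mathcal C,\ \theta\in\mathcal O(\omega)\}$ is a compact subset of $\mathcal M$. The matrices $\Omega$ have constant rank, so $\|\Omega^+\|$ is uniformly bounded. Choose a compact convex set $\mathcal C'\subset\operatorname{int}\mathcal C$ whose interior contains $\omega_0$ and the projections of all the orbits onto $\mathbb F$.

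On any initial interval with $\sum\beta_i\le T_0$, both $\sum\alpha_i$ and $\sum\beta_i^2$ tend to zero as $t_0\to\infty$. By the inequalities of Doob and Gronwall, $\theta_t$ tracks the gradient flow of $\ell(\cdot,y_0)$ there with high probability. Taking $T_0$ large, we reach an index $n$ with $\omega_n\in\mathcal C'$, $\bar\theta_n\in\mathcal O(\omega_n)$, and $\|x_n\|$ as small as we wish.

Consider a window of length $T$ starting from such a state. In every limit of these windows, $\omega$ is constant and $\theta(\tau)=e^{\tau\Omega}\theta(0)\in\mathcal O(\omega)$. As in part (i), for small $\beta_n$ there is no exit and $x_{n'}=o(1)$. The orbits are uniformly isolated among critical points, so $\bar\theta_t$ remains on $\mathcal O(\omega_t)$.

By (A.8), $\hat\theta_n$ is within $K/T+o(1)$ of the projection of $\mathcal O(\omega_n)$ onto $\mathbb F$. Fix $T$ large enough that this places $\hat\theta_n$ in $\mathcal C'$. Then (A.7) gives $\omega_{n'}\in\mathcal C'$. By induction, $\omega_t\in\mathcal C$ for all $t$, and $x_t\to0$.

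Theorem 4.1 now applies, so the averaging argument holds eventually for windows of every length $T$. By (A.7), $\limsup_t\operatorname{dist}(\omega_t,\mathbb F)\le K/T$. Let $T\to\infty$. ∎

### A.5 Proof of Theorem 4.4

The vector $\xi_t-\lambda\theta_t$ is bounded. Unrolling the recursion expresses $\theta_t$ as a bounded vector plus a Gaussian vector with bounded covariance. Thus every moment of $\theta_t$, and of $\omega_t$, is bounded uniformly in $t$. Define
$$\mathcal L\varphi=-\langle\nabla\ell(\theta,Y(\omega)),\nabla_\theta\varphi\rangle+\tfrac{\sigma^2}2\Delta_\theta\varphi .$$
Let $\varphi\in C_c^\infty(\mathbb R^{2d})$ or $\varphi=\|\theta\|^2$, and use a subscript $i$ for evaluation at $(\theta_i,\omega_i)$. Taylor's formula gives
$$\varphi_{i+1}-\varphi_i=\beta_i(\mathcal L\varphi)_i+\chi_i+O(\beta_i^{3/2}+\alpha_i),$$
where $\chi_i$ is a martingale difference of size $O(\beta_i^{1/2})$. Both size estimates hold in every $L^l$, $l<\infty$.

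Multiply by the decreasing sequence $\epsilon_i=\alpha_i/\beta_i$. Sum over the longest interval $I_n$ starting at $n$ with $\sum_{I_n}\alpha_i\le T$. Summation by parts and Burkholder's inequality give
$$\Big\|\sum_{i\in I_n}\alpha_i(\mathcal L\varphi)_i\Big\|_{L^l}=O(\epsilon_n^{1/2}+\beta_n^{1/2}).$$
Taking $l$ large and applying Borel–Cantelli, these sums tend to zero almost surely. This holds simultaneously for rational $T$, for $\varphi=\|\theta\|^2$, and for a countable dense family of test functions.

Since $\mathcal L\|\theta\|^2\le K-\lambda\|\theta\|^2$, the sums $\sum_{I_n}\alpha_i\|\theta_i\|^2$ are bounded in $n$. It follows that $\omega_t$ is bounded. The measures placing mass $\alpha_i$ at $(\theta_i,\omega_i)$, $i\in I_n$, are therefore tight, and $\theta$ is uniformly integrable under them.

Every weak limit annihilates $\mathcal L\varphi$ for all test functions. By Theorem B.3, its conditional law given $\omega$ has density proportional to $\exp(-2\ell(\cdot,Y(\omega))/\sigma^2)$, for almost every $\omega$. This law is $G$-invariant, so its mean lies in $\mathbb F$.

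Writing $\perp$ for the component orthogonal to $\mathbb F$, we conclude that $\sum_{I_n}\alpha_i\theta_i^\perp\to0$ for every rational $T$. In the clock $\sum\alpha_i$, the shifts of $\omega^\perp$ are equicontinuous by Cauchy–Schwarz. Every limit is a solution of $\dot\omega^\perp=-\omega^\perp$ bounded on $\mathbb R$, and is therefore zero. ∎

### A.6 Proof of Theorem 5.1

**Step 1. The lower level.** Let $\mathcal Y$ be the set of $|\mathcal S|\times k$ matrices whose singular values all exceed $\mu$. Write $y\in\mathcal Y$ in polar form $y=OB$, with $O^\top O=I$ and $B\succ\mu I$. Since $|\mathcal S|>k$, the set $\mathcal Y$ is connected.

The stationarity equations are
$$U(Q_\theta-y)^\top=-\mu W,\qquad W(Q_\theta-y)=-\mu U.$$
They imply $UU^\top=WW^\top$. If $U$ is invertible, uniqueness of the polar decomposition shows that they are equivalent to
$$W=UO^\top,\qquad U^\top U=B-\mu I. \tag{A.10}$$
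This is a single orbit, on which $O(k)$ acts freely and $Q_\theta=y-\mu O=\mathsf S(y)$. The quadratic form of $mH$ on it is
$$\|\dot W^\top U+W^\top\dot U\|^2+\mu\|\dot W-\dot UO^\top\|^2 . \tag{A.11}$$
It vanishes exactly when $(\dot W,\dot U)=(XW,XU)$ with $X$ skew-symmetric. Thus the orbit is $G$-nondegenerate.

If $U$ is singular, choose a unit vector $e$ with $e^\top U=0$ and $e^\top W=0$. Since $Q_\theta$ has rank less than $k$, there are unit vectors $f,g$ with $f^\top(Q_\theta-y)g<-\mu$. In the direction $(ef^\top,eg^\top)$, the quadratic form of $mH$ equals $2f^\top(Q_\theta-y)g+2\mu<0$. By Theorem B.2, gradient flow converges to (A.10) from almost every initial point.

**Step 2. The angular velocity is generically nonzero.** Choose the representative $U=(B-\mu I)^{1/2}$. Let $\bar\varsigma(z)$ be the variance of the sampled backup at $z$. The matrix $\mathbb E\,\xi\xi^\top$ is the sum of a term depending only on $y$ and
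$$\frac1m\sum_z\bar\varsigma(z)\,\nabla Q_\theta(z)\nabla Q_\theta(z)^\top .$$
Since $H$ has constant rank, (3.1) makes $\Omega$ an analytic function of $(y,\bar\varsigma)\in\mathcal Y\times\mathbb R^m$, affine in $\bar\varsigma$. We show that $\Omega\not\equiv0$, and that $\det\Omega\not\equiv0$ for even $k$.

Take $O$ with a zero row $s_0$. Take $B$ block diagonal with non-diagonal $2\times2$ blocks, plus one scalar block if $k$ is odd. Then $w_{s_0}=0$, so $\nabla Q_\theta(s_0,a)$ has the single nonzero component $\dot w_{s_0}=u_a$. By (A.11), perturbations of $w_{s_0}$ form an invariant subspace, on which $mH$ acts as $UU^\top+\mu I=B$.

Fix an action $a$ in a $2\times2$ block. That block has eigenvalues $b_1\ne b_2$. Both coordinates $c_1,c_2$ of $u_a$ in its eigenbasis are nonzero, because $U$ commutes with $B$ and the $a$-th basis vector is not an eigenvector. For the generator $X$ of rotations in this plane,
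$$\int_0^\infty\langle Xe^{-uB}u_a,\;Be^{-uB}u_a\rangle\,du=\pm\,c_1c_2\,\frac{b_1-b_2}{b_1+b_2}\ne0 .$$
The integral is zero for the generators of all other coordinate planes in a blockwise eigenbasis of $B$. These generators are mutually orthogonal for the form $\langle X\theta,X'\theta\rangle=2\operatorname{tr}(X^\top X'UU^\top)$.

Hence the coefficient of $\bar\varsigma(s_0,a)$ in $\Omega$ is a nonzero multiple of $X$. Choose one action in each block and give these actions a common large variance. Then $\Omega\ne0$, and $\Omega$ is invertible if $k$ is even. By analyticity, the exceptional pairs $(y,\bar\varsigma)$ form a null set.

When $q=0$, we have $(y,\bar\varsigma)=(r,\varsigma)$. At a solution of (5.1) with $\gamma'=\gamma$, put $V(s)=\max_a\mathsf S(y)(s,a)$. Then
$$r=y-\gamma\,\mathbb E[V(s')\mid\cdot\,],\qquad\varsigma=\bar\varsigma-\gamma^2\operatorname{Var}[V(s')\mid\cdot\,].$$
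This is a locally Lipschitz function of $(y,\bar\varsigma)$, so it maps null sets to null sets. Thus, for almost every $(r,\varsigma)$, we have $\Omega\ne0$ at every such solution. If $k$ is even and $r\in\mathcal Y$, then $\Omega$ is also invertible at $q=0$.

**Step 3. A stable solution exists.** The map $r\mapsto Q^*$ is bi-Lipschitz. For almost every $r$, therefore, both $r$ and $Q^*$ have rank $k$ and optimal actions are unique. Near $Q^*$, the operator $\mathcal T$ is an affine $\gamma$-contraction in sup norm, and $\mathsf S$ differs from the identity by $O(\mu)$ in $C^1$. For small $\lambda$, the composition is a contraction of a small ball around $Q^*$ into itself. Its fixed point $Q^\circ$ and (A.10) give a stable solution. Decrease $\lambda_0(r)$ so that $r\in\mathcal Y$ as well.

**Step 4. The four conclusions.** Part (i) is Theorem 4.3(i) with $\kappa=0$.

For (iii), apply that theorem with small $\kappa>0$. By continuity, $\Omega\ne0$ at the limit. Since $k=2$, we have $\Omega^2=-\varpi^2I$, and (4.2) gives
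$$Q_{\omega^\kappa}=W^\top(I-\kappa^2\Omega^2)^{-1}U=\frac{Q_{\theta^\kappa}}{1+\kappa^2\varpi^2}. \tag{A.12}$$
Hence $\mathcal TQ_{\omega^\kappa}=\mathcal T_{\gamma'}Q_{\theta^\kappa}$, which proves (iii).

For (ii), suppose both value functions converge to $Q^\circ$. Then $\delta_t$ is bounded. The matrix $N=UU^\top-WW^\top$ satisfies
$$N_{t+1}=(1-\lambda\beta_t)^2N_t+\beta_t^2\delta_t^2\,(w_sw_s^\top-u_au_a^\top),\qquad(s,a)=z_t.$$
The identity $\|UU^\top+WW^\top\|^2=\|N\|^2+4\|Q_\theta\|^2$ gives $\|\theta_t\|^2\le K(1+\|N_t\|)$. For large $t$, therefore, $\|N_{t+1}\|\le(1-\lambda\beta_t)\|N_t\|+K\beta_t^2$. So $N_t\to0$ and $\theta_t$ is bounded.

Factorizations of $Q^\circ$ with $N=0$ form the orbit $G\theta^\circ$, so $\theta_t$ converges to this orbit. Writing $\|\cdot\|_*$ for the nuclear norm, Theorem 4.2 gives, almost surely on this event,
$$2\|Q^\circ\|_*=\lim_t2\|Q_{\omega_t}\|_*\le\limsup_t\|\omega_t\|^2<\|\theta^\circ\|^2=2\|Q^\circ\|_* .$$
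This contradiction proves (ii).

For (iv), we have $\mathbb F=\{0\}$. Choose $\eta>0$ such that $\mathcal Tq\in\mathcal Y$ and $\Omega$ is invertible whenever $\|q\|\le2\eta$. Suppose $\|Q_{\omega_0}\|\le\eta$. Since $Q_{u\omega_0}=u^2Q_{\omega_0}$, a small closed convex neighborhood $\mathcal C$ of the segment $[0,\omega_0]$ satisfies the hypotheses of Theorem 4.3(ii). Step 1 supplies the condition on $\theta_0$. Therefore $\omega_t\to0$, $y_t\to r$ and $Q_{\theta_t}\to\mathsf S(r)$. ∎

### A.7 Proof of Proposition 5.2

The matrices $\phi_a\phi_a^\top$ form a basis of the symmetric $2\times2$ matrices. Write $r(a)=\phi_a^\top M_r\phi_a$. The eigenvalues of $M_r$ are $\bar r\pm\sqrt{2\operatorname{Var}(r)}$, with mean and variance taken over the three actions. They are positive, since $\bar r\ge1$ and $\operatorname{Var}(r)\le1/4$.

Every backup $Y(\omega)$ thus corresponds to $M=M_r+\gamma\max_aQ_\omega(a)\,I\succ0$. The global minimizers form the $O(2)$-orbit $\{\theta^\top\theta=M\}$. It is $G$-nondegenerate, because the fit is exact and the network Jacobian has rank three. The map $\mathsf S$ is the identity, so $\theta_0$ is a stable solution.

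It remains to show that $\Omega\ne0$ for every $\omega$. At a minimizer, $\xi$ is a random multiple of $\theta\phi_0\phi_0^\top$. For symmetric $E$, direct calculation gives
$$H(\theta E)=\tfrac12\,\theta\big(ME+EM+\operatorname{tr}(ME)I\big).$$
Work in an eigenbasis of $M$, with eigenvalues $m_1,m_2$, and write $\phi_0=(c_1,c_2)^\top$. Define $E(u)$ by $e^{-uH}(\theta\phi_0\phi_0^\top)=\theta E(u)$. Then $E_{12}=c_1c_2e^{-u(m_1+m_2)/2}$, and
$$\dot E_{11}=-\tfrac12(3m_1E_{11}+m_2E_{22}),\qquad\dot E_{22}=-\tfrac12(m_1E_{11}+3m_2E_{22}).$$

For the rotation generator $X$, we have $\theta^\top X\theta=(\det\theta)X$. Up to a positive constant, the integrand of (3.1) is therefore $\pm\frac12(\det\theta)(m_1-m_2)E_{12}\operatorname{tr}E$. Taking the Laplace transform of the diagonal system at $(m_1+m_2)/2$ shows that its integral is
$$\pm(\det\theta)\,(m_1-m_2)\,c_1c_2\,\frac{m_2c_1^2+m_1c_2^2}{m_1^2+4m_1m_2+m_2^2}.$$
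This vanishes only if $\phi_0$ is an eigenvector of $M$. In the original coordinates, $\sqrt3\,M_{12}=r(1)-r(2)\ne0$, so it never vanishes.

Theorem 4.3(i) and the computation in (A.12) give the first two cases. Theorem 4.3(ii), with $\mathcal C$ a large ball, gives the third. ∎

## B Background Results

We use three known results in addition to standard martingale inequalities.

**Theorem B.1** (Falconer, 1983; see also Katzenberger, 1991). Let $\mathcal M$ be a smooth manifold of equilibria of a $C^\infty$ vector field. Suppose that, at each of its points, the Jacobian has $\operatorname{codim}\mathcal M$ eigenvalues with negative real part. Then the points whose trajectories converge to a point of $\mathcal M$ form an open neighborhood of $\mathcal M$, and the limit is a $C^\infty$ function of the initial point.

We apply this to $\dot\theta=-\nabla\ell(\theta,y)$, $\dot y=0$.

**Theorem B.2** (Łojasiewicz's convergence theorem; J. Lee et al., 2019, applied to the time-one map). Every gradient trajectory of a coercive real-analytic function converges. The initial points whose limit has a negative Hessian eigenvalue form a null set.

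**Theorem B.3** (Echeverría's theorem, in Ethier & Kurtz, 1986, Theorem 4.9.17, together with uniqueness of the stationary law of a nondegenerate diffusion). Let $f$ be smooth, with $\nabla f(\theta)-\lambda\theta$ bounded for some $\lambda>0$. Suppose a probability measure annihilates $-\langle\nabla f,\nabla\varphi\rangle+\frac{\sigma^2}2\Delta\varphi$ for all $\varphi\in C_c^\infty(\mathbb R^d)$. Then it has density proportional to $e^{-2f/\sigma^2}$.
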